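\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\alg}[1]{\langle #1\rangle}
\newcommand{\lau}[1]{(\!(#1)\!)}
\DeclareMathOperator{\Gal}{Gal}

\title{Deciding whether a parametric linear matrix inequality\\ has a closed-form solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=A_0+x_1A_1+\cdots+x_nA_n\succeq0$ be a linear matrix inequality (LMI) whose coefficients are polynomials in parameters $y_1,\dots,y_t$. Quantifier elimination tells for which parameters it is feasible. In applications to sums of squares and to first-order optimization methods, a feasible point is a proof, and one wants it as an explicit function of the parameters.

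We prove that the existence of such a function is decidable in each of four senses: rational, piecewise rational, piecewise with square roots, and piecewise with radicals. This holds for any number of parameters, without genericity assumptions, and for every semi-algebraic constraint that is convex in $x$. Without convexity, the rational case is undecidable already for $t=1$.

The main tool is a local-global principle. An open convex set over a real function field has a rational point if and only if it has a point in every real closure and in the completion along every real divisor.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $k$ be $\Q$ or the field of real algebraic numbers. Let $y=(y_1,\dots,y_t)$ be parameters and $x=(x_1,\dots,x_n)$ be variables. We are given $A=A_0+x_1A_1+\cdots+x_nA_n$, where the $A_j$ are symmetric matrices over $k[y]$, and a semi-algebraic set $S\subset\R^t$ defined over $k$. Typically $S$ is the set of all parameters for which $A(y,x)\succeq0$ is feasible.

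An \emph{expression} is a straight-line program computing a vector of length $n$ from $y$ and constants in $k$. We consider four types of \emph{closed forms}:
\begin{itemize}
\item type 0: a single expression using $+,-,\times,/$;
\item type 1: a finite list of such expressions;
\item type 2: a finite list of expressions which may also use square roots;
\item type 3: a finite list of expressions which may use arbitrary radicals.
\end{itemize}
All complex determinations of the roots are allowed, as in Cardano's formula, so an expression has finitely many values at a given $y$. A closed form \emph{solves} the LMI at $y$ if one of these values is a real vector $x$ with $A(y,x)\succeq0$. The right value can be selected by sign tests. Thus types 1--3 are the usual formulas with case distinctions.

\begin{problem}[Closed-form problem]\label{prob}
Given $A$, $S$ and a type, decide whether some closed form of this type solves the LMI at all $y\in S$ outside a proper algebraic subset of $\R^t$. If so, compute one.
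\end{problem}

The size of a smallest solution is not bounded in terms of the dimensions and degrees of the input (Section~\ref{sec:app}). So one cannot solve the problem by applying quantifier elimination to an ansatz determined by these numbers.

\paragraph{Prior works}
Naldi, Safey El Din, Taylor and Wang \cite{NSTW} compute a formula for a dense subset of the feasible parameters of a generic LMI. Their applications are parametric sums of squares and the analysis of first-order methods. In both, the formula tells where a certificate exists, and the certificate itself is a solution $x(y)$. For first-order methods, such solutions are found case by case, often with computer assistance \cite{THG,RTBG,simple}. They need not exist in closed form: an exact convergence rate which is not expressible by radicals is given in \cite{PS}.

Two cases of Problem~\ref{prob} are classical. If $S$ is compact and the LMI is strictly feasible at every point of $S$, it has a polynomial solution \cite{Bliman}. This excludes the boundary of the feasible region, where the tight bounds lie. For $t=0$, one can decide whether a convex semi-algebraic set has an integer point \cite{KhP} or a rational point \cite{SZ}. Rational points may fail to exist even for sums-of-squares LMIs \cite{Sch}. For $t\ge1$ and non-convex constraints, type 0 contains Hilbert's tenth problem over $k(y)$, which is undecidable \cite{Denef}.

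The closest results for $t\geq1$ concern particular convex problems in real algebra. Weak isotropy of a quadratic form obeys the local-global principle of Br\"ocker and Prestel \cite{Br,Pr}. Reductions to well-behaved places of function fields are studied in \cite{KP,Schu}. Related criteria yield the decidability of the separation of semi-algebraic sets \cite{AAB} and of the Archimedean property of quadratic modules \cite{CC,Wagner}. Approximation of given field elements on compact sets of orderings is treated in \cite{ADF}. We know of no earlier decision procedure for Problem~\ref{prob} with $t\ge1$, in any of the four types.

\paragraph{Contributions}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an algorithm solving Problem~\ref{prob}, for each of the four types. For types 1, 2 and 3, there is also an algorithm which decides whether a closed form solves the LMI at \emph{every} $y\in S$, and computes one if so.

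Both statements remain true when $A(y,x)\succeq0$ is replaced by any semi-algebraic condition over $k$ which defines a convex set of $x$ for each $y\in S$.
\end{theorem}

Closed forms can be enumerated and checked. The difficulty is to certify that none exists, and this rests on a local-global principle.

A \emph{convex set over} a field $K$ is a first-order formula $C$ in $x$, in the language of ordered rings with parameters in $K$, which defines a convex set $C_R\subset R^n$ in every real closed field $R\supset K$. It is open (resp.\ closed) if every $C_R$ is. For a real field $E\supset K$, let $C(E)$ be the set of $x\in E^n$ that lie in $C_R$ for every real closure $R$ of $E$.

\begin{theorem}\label{thm:hasse}
Let $K$ be a real field, finitely generated over $k$, and let $C$ be an open convex set over $K$. Then $C(K)\neq\emptyset$ if and only if
\begin{enumerate}
\item $C_R\ne\emptyset$ for every real closure $R$ of $K$, and
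\item $C(K_v)\neq\emptyset$ for the completion $K_v$ of $K$ at every real divisorial valuation $v$.
\end{enumerate}
\end{theorem}

The field $K_v$ is a field of Laurent series over a function field with one parameter less. Convexity survives the truncation of series, and this allows an induction on $t$.

Several ingredients adapt known ideas. The descent to rational affine subspaces extends the one used for $t=0$ in \cite{KhP,SZ}. The use of semiorderings comes from \cite{Br,Pr}, and the replacement of a place by a better one from \cite{KP}. We analyze arcs on a normal crossings model as in \cite{Denef2}. The passage from approximate to exact solutions follows the ultraproduct proof \cite{BDLD} of Greenberg's theorem.

The algorithm uses unbounded searches. We prove that it terminates, but we obtain no complexity bound.

\paragraph{Plan of the paper}
Section~\ref{sec:pre} sets up a common language for the four types. Section~\ref{sec:algo} gives the algorithm and derives its correctness from three propositions. The first two are proved in Section~\ref{sec:hasse}, together with Theorem~\ref{thm:hasse}, and the third in Section~\ref{sec:res}. Section~\ref{sec:app} contains examples and applications.

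\section{Preliminaries}\label{sec:pre}

All fields contain $k$, all embeddings fix $k$, and ``finitely generated'' means over $k$. We write $\ii=\sqrt{-1}$.

\subsection{Basic notions}

\paragraph{Orderings}
We refer to \cite{BCR}. The space $X_K$ of orderings of $K$ is compact. For $P\in X_K$, the field $K$ is cofinal in its real closure $R_P$. The orderings $P$ for which a given sentence over $K$ holds in $R_P$ form an open and closed set.

Let $K=k(V)$, with $V$ an irreducible affine variety. A formula over $k$ holds at the generic point of $V$ in every $R_P$ if and only if it holds at all real points of $V$ outside a proper subvariety. This is decidable, and such a subvariety can be computed.

\paragraph{Valuations}
We refer to \cite{EP}. A valuation is \emph{compatible} with an ordering if its ring is convex. It is \emph{real} if its residue field is real, or equivalently if it is compatible with some ordering. Compatible orderings extend to the Henselization, and a Henselian valuation is compatible with all orderings. A field with a valuation of rank one is dense in its Henselization.

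In finite transcendence degree, every proper valuation ring containing $\Q$ lies in one of rank one. In particular, every non-Archimedean ordering is then compatible with a valuation of rank one.

A valuation of a finitely generated field of transcendence degree $t$ is \emph{divisorial} if it is the order of vanishing along a prime divisor of a normal model. Its residue field $\kappa$ is finitely generated of transcendence degree $t-1$. Its completion is isomorphic to $\kappa\lau\pi$. Its Henselization is isomorphic to the subfield $\kappa\alg\pi$ of series algebraic over $\kappa(\pi)$. We represent such a series by its minimal polynomial and a truncation separating it from the other roots.

\paragraph{The four types}
Fix a type. In type 0, the fields over which we take points are real. In types 1--3 they are \emph{ordered}, embeddings between them preserve the ordering, and ``every real closure'' in the definition of $C(E)$ means the real closure for the given ordering. A series field is ordered by the sign of the leading coefficient. In all types, $E\subset E'$ implies $C(E)\subset C(E')$.

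Let $\Pi=\emptyset$ in types 0 and 1, let $\Pi=\{2\}$ in type 2, and let $\Pi$ be the set of all primes in type 3. A \emph{$\Pi$-number} is a positive integer whose prime factors lie in $\Pi$. A field $E$ as above is \emph{admissible} if $T^q-a$ splits in $E(\ii)$ for all $q\in\Pi$ and $a\in E(\ii)$.

Real closed fields are admissible, and so are relatively algebraically closed subfields of admissible fields. For a compatible valuation on an admissible field, the residue field is admissible and the value group is $q$-divisible for $q\in\Pi$. By Hensel's lemma, the converse holds for Henselian valuations. Hence, if $E$ is admissible, so are its Henselizations at compatible valuations and the fields
\[
\Lambda(E)=\bigcup_e E\alg{\pi^{1/e}},\qquad E\lau{z}_\Pi=\bigcup_e E\lau{z^{1/e}},
\]
where $e$ ranges over the $\Pi$-numbers.

Let $K^\sharp\subset\overline K$ be the smallest extension of $K$ in which $T^q-a$ splits for all $q\in\Pi$ and $a\in K^\sharp$. It is $K$ in types 0 and 1, the maximal Galois $2$-extension in type 2, and the maximal solvable extension in type 3. Its elements are the values of the expressions with constants in $K$.

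If $E\supset K$ is admissible, so is $E\cap K^\sharp$. Indeed, in types 2 and 3 the field $K^\sharp$ lies in $E(\ii)$, contains $\ii$ and is stable under conjugation, so that
\begin{equation}\label{eq:sharp}
K^\sharp=(E\cap K^\sharp)(\ii).
\end{equation}

\paragraph{Tests}
The induction requires a question slightly more general than non-emptiness.

\begin{definition}
A \emph{test} over $K$ is a pair $(C,h)$, where $C$ is a convex set over $K$ and $h\in K[x]$ is a non-zero affine form. It is \emph{closed} if $C$ is. A \emph{witness} over $E$ is a point $x\in C(E)$ with $h(x)\neq0$.

A non-empty finite family $\Sigma$ of tests is \emph{solvable} over $E$ if at least one of its tests has a witness over $E$. It is \emph{valid} if it is solvable over every admissible field containing $K$.
\end{definition}

\subsection{Known results}

We use resolution of singularities in its effective form \cite{Hir,BM}, and the computability of factorizations and Galois groups over finitely generated fields \cite[Ch.~19]{FJ}. We also use the next three theorems.

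\begin{theorem}[{see \cite[Ch.~7]{Pf} and \cite{Jannsen}}]\label{thm:pyth}
In a real field of transcendence degree at most $t$ over $\Q$, every sum of squares is a sum of $2^{t+2}$ squares.
\end{theorem}

This bound passes from a real field $E$ to its ultrapowers and to $E\lau\pi$.

A \emph{quadratic module} of $K$ is a subset which contains $1$ and is stable under addition and under multiplication by squares.

\begin{theorem}[{\cite{Pr}, \cite[Sec.~5.3]{Marshall}}]\label{thm:semi}
Let $\mathcal T$ be a quadratic module of $K$, maximal among those not containing $-1$. Then
\[
H=\{a\in K: N+a\in\mathcal T\text{ and }N-a\in\mathcal T\text{ for some }N\in\N\}
\]
is a valuation ring of $K$. If $H=K$, then $\mathcal T$ is an Archimedean ordering.
\end{theorem}

A structure is \emph{existentially closed} in a larger one if every existential sentence with parameters in the first that holds in the second also holds in the first.

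\begin{theorem}[Ax--Kochen--Ershov; see \cite{KP}, and \cite{Farre} for ordered fields]\label{thm:ake}
Let $L\subset M$ be Henselian valued fields of residue characteristic $0$. Suppose that the residue field and the ordered value group of $L$ are existentially closed in those of $M$. Then $L$ is existentially closed in $M$. The same holds when $L$, $M$ and their residue fields are taken as ordered fields.
\end{theorem}

\subsection{Auxiliary results}

A \emph{system} is an affine variety $W$, possibly reducible, together with finitely many invertible regular functions on it (none in type 0). We write $W^+(E)$ for the set of $E$-points of $W$ at which these functions are positive.

\begin{lemma}\label{lem:system}
Let $\Sigma$ be a family of tests over a field of transcendence degree at most $t$. One can compute a system $W$ such that $\Sigma$ is solvable over $E$ if and only if $W^+(E)\neq\emptyset$. Each point of $W^+(E)$ has among its coordinates a witness $x$ of some test $(C,h)$, as well as $1/h(x)$. Likewise, membership in $C(E)$ is expressed by an existential formula.

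In type 0, these statements are asserted for fields $E$ which satisfy the bound of Theorem~\ref{thm:pyth}.
\end{lemma}

\begin{proof}
In types 1--3, membership in $C(E)$ is a quantifier-free condition, by quantifier elimination in the real closure.

In type 0, write the complement of $C$ as a finite union of sets $\{f=0,\,g_1>0,\dots,g_r>0\}$. Then $x\in C(E)$ if and only if, for each of these sets, either $f(x)\ne0$ or no ordering of $E$ makes all the $g_j(x)$ positive. By Artin--Schreier theory, the latter means that some $g_j(x)$ is zero or that
\[
-1=\sum_{\alpha\in\{0,1\}^r}\sigma_\alpha\, g(x)^\alpha
\]
with sums of squares $\sigma_\alpha$. With $2^{t+2}$ squares in each $\sigma_\alpha$, this is an existential formula.

In both cases, add the condition $h(x)\neq0$ and pass to disjunctive normal form. Add an inverse for each polynomial that is required to be non-zero or positive. Let $W$ be the disjoint union of the resulting varieties, over all tests.
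\end{proof}

\begin{lemma}\label{lem:convex}
Let $C$ be a convex set over $E$, with interior $C^\circ$ and closure $\overline C$.
\begin{enumerate}
\item If $x\in C^\circ(E)$, there is $\varepsilon\in E^\times$ such that $C^\circ_R$ contains the closed ball of center $x$ and radius $|\varepsilon|$, for every real closure $R$ of $E$.
\item If $C^\circ(E)=\emptyset$, some non-zero affine form over $E$ vanishes on $\overline C(E)$.
\item Let $L$ be the Henselization of $E$ at a real valuation $u$ of rank one, compatible with the ordering in types 1--3. If $C^\circ(L)\neq\emptyset$, then $C^\circ(L)$ meets $E^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each ordering, some radius in $E^\times$ works, and it works on a neighborhood of that ordering. By compactness, finitely many radii $\varepsilon_j$ suffice. Take $\varepsilon=(1+\sum_j\varepsilon_j^{-2})^{-1}$.

(2) Otherwise $\overline C(E)$ contains $n+1$ affinely independent points. Their barycenter is interior to each $\overline{C_R}$. A convex semi-algebraic set has the same interior as its closure, so the barycenter lies in $C^\circ(E)$.

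(3) Apply (1) over $L$ to a point $x\in C^\circ(L)$. By density, there is $x'\in E^n$ with $u(x'_j-x_j)>u(\varepsilon)$ for all $j$. Every ordering of $L$ is compatible with $u$, so $x'\in C^\circ(L)$.
\end{proof}

\section{Algorithm for closed-form solutions}\label{sec:algo}

\subsection{Principles}

Let $K$ be finitely generated, of transcendence degree $t$. A \emph{localization} of $K$ is an admissible algebraic extension of $K$ which is either real closed or Henselian for a valuation of rank one.

The next three propositions move an obstruction first to a localization, then to a divisor, and then to the residue field of that divisor.

\begin{proposition}\label{prop:local}
Let $E$ be admissible, with $K\subset E\subset K^\sharp$. Let $C$ be an open convex set over $E$ with $C(E)=\emptyset$. Then $C(L)=\emptyset$ for some localization $L$ of $K$ containing $E$. In types 1--3, the field $L$ can be chosen independently of $C$.
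\end{proposition}

\begin{proposition}\label{prop:divisor}
Let $\Sigma$ be a family of tests over $K$. Suppose that $\Sigma$ is not solvable over some localization $L$ which is Henselian for a valuation of rank one. Then there exist a finitely generated field $\kappa$ of transcendence degree $t-1$, an embedding $K\to\kappa\alg\pi$ inducing a divisorial valuation on $K$, and an admissible algebraic extension $\kappa'$ of $\kappa$, such that $\Sigma$ is not solvable over $\Lambda(\kappa')$.
\end{proposition}

\begin{proposition}\label{prop:residue}
Let $\kappa$ be finitely generated, and let $\Sigma$ be a family of closed tests over $\kappa\alg\pi$. One can compute a sequence $(\Sigma_N)_N$ of families of tests over $\kappa$ with the following property. For every admissible algebraic extension $\kappa'$ of $\kappa$, the family $\Sigma$ is solvable over $\Lambda(\kappa')$ if and only if every $\Sigma_N$ is solvable over $\kappa'$.
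\end{proposition}

The proofs are given in Sections~\ref{sec:hasse} and~\ref{sec:res}. Call a family $\Sigma'$ of closed tests over a finite extension $K'$ of $K$ \emph{obstructed} if one of the following holds:
\begin{itemize}
\item[(a)] $\Sigma'$ is not solvable over some real closure of $K'$;
\item[(b)] $t\geq1$, and there are a finitely generated field $\kappa$ of transcendence degree $t-1$, an embedding $K'\to\kappa\alg\pi$ and an index $N$ such that the family $\Sigma'_N$ over $\kappa$ is not valid.
\end{itemize}

\begin{lemma}\label{lem:obstructed}
\begin{enumerate}
\item If $\Sigma'$ is not solvable over some localization of $K'$, it is obstructed.
\item If $\Sigma'$ is obstructed, it is not valid.
\item If $t=0$, or if validity is decidable in transcendence degree $t-1$, then the obstructed families are recursively enumerable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A real closed localization gives (a). Otherwise Propositions~\ref{prop:divisor} and~\ref{prop:residue} give (b).

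(2) This is clear in case (a). In case (b), $\Sigma'_N$ is not solvable over some admissible field containing $\kappa$. It is then not solvable over the relative algebraic closure $\kappa'$ of $\kappa$ in that field. By Proposition~\ref{prop:residue}, $\Sigma'$ is not solvable over the admissible field $\Lambda(\kappa')$.

(3) Condition (a) is decidable. For (b), enumerate the presentations of $\kappa$, the images in $\kappa\alg\pi$ of generators of $K'$, and the indices $N$. Elimination decides whether given images define an embedding, and the validity of $\Sigma'_N$ is decidable by assumption.
\end{proof}

\subsection{Certificates of non-existence}

A convex set may have points over $E$ on its boundary and none in its interior. So one obstruction only confines the points to a hyperplane, and we have to iterate.

Let $g$ be an affine form over $\overline K$, and let $K(g)$ be the field generated by its coefficients. Put $G=\Gal(\overline K/K^\sharp)$ and
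\[
Z(g)=\{x\in\overline K^n:(\sigma g)(x)=0\text{ for all }\sigma\in G\}.
\]
This affine subspace, possibly empty, lies in $\{g=0\}$ and contains every $K^\sharp$-point of $\{g=0\}$. It is stable under $G$. It is also stable under $\Gal(\overline K/K(g))$, because $G$ is normal in $\Gal(\overline K/K)$. Hence it is defined over $K(g)\cap K^\sharp$.

The subspace $Z(g)$ is computable. Indeed, in the Galois group of the normal closure of $K(g)/K$, the image of $G$ is the smallest normal subgroup whose quotient is trivial (types 0 and 1), a $2$-group (type 2), or solvable (type 3).

\begin{definition}
A \emph{chain} for a test $(C,h)$ over $K$ is a sequence of non-zero affine forms $g_0,\dots,g_{r-1}$ over $\overline K$ such that $h$ vanishes on $V_r$, where
\[
V_0=\overline K^n,\qquad V_{j+1}=V_j\cap Z(g_j).
\]
Its \emph{derived tests} are the closed tests $(\overline{C\cap V_j},\,g_j)$, for $0\le j<r$.

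A \emph{certificate} for $\Sigma$ consists of a chain for each of its tests, subject to the following condition.
\begin{itemize}
\item In type 0, each derived test, viewed over its own field $K(g_j)$, is obstructed.
\item In types 1--3, the family of all derived tests, viewed over the compositum of all the fields $K(g_j)$, is obstructed.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:cert}
A family $\Sigma$ of tests over $K$ has a certificate if and only if it is not valid.
\end{proposition}

\begin{proof}
Suppose that there is a certificate. In types 1--3, Lemma~\ref{lem:obstructed}(2) gives an admissible field $L$ over which no derived test has a witness. The field $E=L\cap K^\sharp$ is admissible.

Let $(C,h)\in\Sigma$ and $x\in C(E)$. If $x\in V_j$, then $x\in\overline{C\cap V_j}(L)$, so $g_j(x)=0$. As $x$ is a $K^\sharp$-point, it lies in $V_{j+1}$. By induction $x\in V_r$, so $h(x)=0$. Thus $\Sigma$ is not solvable over $E$. In type 0, the same argument applies with $E=K$ and with a field $L$ depending on the derived test.

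Conversely, suppose that $\Sigma$ is not solvable over an admissible field $E$. Replacing $E$ by $E\cap K^\sharp$, we may assume $E\subset K^\sharp$. Every localization $L\supset E$ then satisfies $L\cap K^\sharp=E$. This is trivial in types 0 and 1, and follows from \eqref{eq:sharp} in types 2 and 3.

Fix $(C,h)\in\Sigma$, so that $h$ vanishes on $C(E)$. We build a chain in which each $V_j$ is defined over $E$ and contains $C(E)$. If $h$ vanishes on $V_j$, we stop. Otherwise, identify $V_j$ with an affine space over $E$, and let $C'$ be the interior of $C\cap V_j$ in this space.

We have $C'(E)=\emptyset$. Indeed, by Lemma~\ref{lem:convex}(1), a non-empty $C'(E)$ would span $V_j$, and $h$ would vanish on $V_j$. Proposition~\ref{prop:local} gives a localization $L$ with $C'(L)=\emptyset$. Lemma~\ref{lem:convex}(2) then gives an affine form $g_j$ over $L$ which vanishes on $\overline{C\cap V_j}(L)$ but not on $V_j$.

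The subspace $V_{j+1}\subsetneq V_j$ is defined over $L\cap K^\sharp=E$ and contains $C(E)$. The construction therefore stops after at most $n+1$ steps. Each derived test has no witness over the corresponding $L$, and in types 1--3 a single $L$ serves for all of them. By Lemma~\ref{lem:obstructed}(1), the chains form a certificate.
\end{proof}

\subsection{The algorithm}

\noindent\textbf{Algorithm} \textsc{ClosedForm}$(K,\Sigma)$. Run the following two searches in parallel.
\begin{enumerate}
\item Enumerate the closed forms of the given type with constants in $K$, each expression being attached to a test of $\Sigma$. Return a closed form as soon as, for every $P\in X_K$, one of its values is a witness in $R_P$.
\item Enumerate the certificates for $\Sigma$. To check condition (b), call \textsc{ClosedForm} over fields of smaller transcendence degree. Return \texttt{none} as soon as a certificate is found.
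\end{enumerate}

\paragraph{Proof of correctness}

\begin{theorem}\label{thm:valid}
For every finitely generated field $K$, the algorithm terminates. It returns a closed form if and only if $\Sigma$ is valid.
\end{theorem}

\begin{proof}
The condition checked in the first search is decidable. We claim that this search succeeds if and only if $\Sigma$ is valid. In type 0, both statements say that $K$ is not real or that $\Sigma$ is solvable over $K$.

In types 1--3, the field $R_P\cap K^\sharp$ is admissible and embeds in every admissible field inducing $P$ on $K$. So $\Sigma$ is valid if and only if, for each $P$, some expression has a witness in $R_P$ among its values. For a fixed expression, this is an open condition on $P$. By compactness, finitely many expressions suffice. This proves the claim.

We now use induction on the transcendence degree. By Lemma~\ref{lem:obstructed}(3), the second search is effective. By Proposition~\ref{prop:cert}, it succeeds if and only if $\Sigma$ is not valid. So exactly one search succeeds.
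\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi(y,x)$ be the given convex condition, and let $V$ be an irreducible $k$-subvariety of the parameter space. At the generic point of $V$, the formula ``$y\in S\Rightarrow\varphi(y,x)$'' is a convex set $C_V$ over $k(V)$, by the Tarski transfer principle.

The statement that a given closed form solves $\varphi$ at $y$ is first-order. So a closed form is accepted by the first search for the test $(C_V,1)$ exactly when it solves $\varphi$ on $S\cap V$ outside a proper subvariety of $V$. Taking for $V$ the whole space, Theorem~\ref{thm:valid} solves Problem~\ref{prob}.

For the second statement, start again with $V$ the whole space. If the answer for $V$ is \texttt{none}, no closed form solves $\varphi$ on all of $S$. Otherwise, compute a proper subvariety of $V$ outside which the returned closed form works, and recurse on its irreducible components. The dimension drops at each step. If all calls succeed, the union of the returned lists solves $\varphi$ on all of $S$.
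\end{proof}

\section{Proof of the local-global principle}\label{sec:hasse}

\subsection{Gluing local solutions}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Consider first types 1--3. If $E$ is Archimedean, it is dense in its real closure, which we take for $L$. Otherwise, let $L$ be its Henselization at a compatible valuation of rank one, and apply Lemma~\ref{lem:convex}(3).

In type 0 we have $E=K$. Suppose, for a contradiction, that $C(K)=\emptyset$ and that $C(L)\neq\emptyset$ for every localization $L$. Write $C_P$ for $C_{R_P}$.

\emph{Step 1: local solutions.}
A \emph{block} is either a set $\{P_0\}$ with $P_0$ Archimedean, or the set $X_u$ of orderings compatible with a valuation $u$ of rank one trivial on $k$. The set $X_u$ may be empty.

For each block $B$ there is $x_B\in K^n$ which lies in $C_P$ for all $P\in B$. This follows from density for $B=\{P_0\}$, and from Lemma~\ref{lem:convex}(3) for $B=X_u$. The set $U_B=\{P:x_B\in C_P\}$ is open and closed, and the blocks cover $X_K$. By compactness, there is a locally constant map $c:X_K\to K^n$ with $c(P)\in C_P$ for all $P$.

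\emph{Step 2: a quadratic module.}
Let $\widehat C_P=\{(r,rx):r>0,\ x\in C_P\}$. This is an open convex cone in $R_P^{n+1}$, and it contains $e(P)=(1,c(P))$. Define
\[
\mathcal M=\bigl\{a\in K:\ \exists z\in K^{n+1}\ \ \forall P\in X_K,\quad a\,e(P)+z\in\widehat C_P\cup\{0\}\bigr\}.
\]
This is a quadratic module. If $-1\in\mathcal M$, the corresponding $z$ lies in every $\widehat C_P$, and dividing by its first coordinate gives a point of $C(K)$. Hence $-1\notin\mathcal M$.

\emph{Step 3: elements of $\mathcal M$ close to $-1$.}
We claim that for each block $B$ there is a sum of squares $b$ with $b-1\in\mathcal M$, such that $b<1$ at $P_0$ if $B=\{P_0\}$, and $u(b)>0$ if $B=X_u$.

Let $Y=X_K\setminus U_B$. For $P\in U_B$, we have $r(1,x_B)-e(P)\in\widehat C_P$ for all large $r$. This condition is monotone in $r$ and open in $P$. By compactness, a single sum of squares $r\in K$ works on all of $U_B$. Put $z=r(1,x_B)$.

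In the same way, there is a sum of squares $a$ with $(a-1)e(P)+z\in\widehat C_P$ for all $P\in Y$. Thus $b-1\in\mathcal M$ for every sum of squares $b$ such that $b\geq a$ on $Y$. It remains to choose such a $b$ small.

Suppose $B=X_u$. For $P\in Y$, the valuation ring of $u$ is not convex. Its convex hull is a strictly larger ring, hence equals $K$, as $u$ has rank one. So the ring of $u$ is unbounded for $P$, and so is its maximal ideal. Choose $b_P$ with $u(b_P)>0$ and $b_P^2>a$ at $P$. Finitely many of the open sets $\{b_P^2>a\}$ cover $Y$. Let $b$ be the sum of the corresponding $b_P^2$.

Suppose $B=\{P_0\}$. For $P\in Y$, choose $f_P$ negative at $P$ and positive at $P_0$. After scaling by a positive rational number, $f_P<1$ at $P_0$. Finitely many of the sets $\{f_P<0\}$ cover $Y$. Let $b=a\sum(1-f_P)^{2N}$, the sum being over these $f_P$. Then $b\geq a$ on $Y$, and $b<1$ at $P_0$ for large $N$. This proves the claim.

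\emph{Step 4: conclusion.}
Extend $\mathcal M$ to $\mathcal T$ as in Theorem~\ref{thm:semi}, with valuation ring $H$. If $H=K$, apply the claim to the block $\{\mathcal T\}$. Then $b\ge1$ and $b<1$ for the same ordering, which is absurd.

Otherwise $H$ lies in the ring of a valuation $u$ of rank one. Apply the claim to $X_u$. We have $b\neq0$, since $-1\notin\mathcal T$. As $b^{-1}$ is a sum of squares, both $1+b^{-1}$ and $1-b^{-1}=b^{-1}(b-1)$ lie in $\mathcal T$. Hence $b^{-1}\in H$, which contradicts $u(b)>0$.
\end{proof}

\subsection{From arbitrary valuations to divisors}

Valuations of rank one need not have a finite description, so the algorithm cannot enumerate them. We now replace them by divisorial ones.

\begin{lemma}\label{lem:group}
Let $\Gamma\neq0$ be a subgroup of $\R$, and let $\Gamma'\supset\Gamma$ be an ordered abelian group with $\Gamma'/\Gamma$ torsion-free. If $\Gamma$ is cyclic, suppose that its positive generator is the least positive element of $\Gamma'$. Then $\Gamma$ is existentially closed in $\Gamma'$.
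\end{lemma}

\begin{proof}
A finitely generated subgroup of $\Gamma'$ has the form $G_0\oplus\Z^r$, where $G_0$ is its intersection with $\Gamma$. It suffices to map it to $\Gamma$, fixing $G_0$ and keeping finitely many given positive elements positive. This is a finite system of strict linear inequalities on the images of a basis of $\Z^r$. It is solvable in $\Gamma'$, hence in $\R$ by Fourier--Motzkin elimination. If $\Gamma$ is dense in $\R$, we are done.

Otherwise $\Gamma=\Z$ is convex in $\Gamma'$. A positive element $(\gamma,\alpha)$ with $\alpha\ne0$ then has $(0,\alpha)$ positive. Choose a linear form $\Z^r\to\Z$ which is positive on these finitely many $\alpha$, and multiply it by a large integer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:divisor}]
Let $u$, $\lambda$ and $\Gamma$ be the valuation, the residue field and the value group of $L$. Let $W$ be the system of Lemma~\ref{lem:system}, so that $W^+(L)=\emptyset$. Fix $\varpi\in L^\times$ with $u(\varpi)>0$, such that $u(\varpi)$ generates $\Gamma$ if $\Gamma$ is cyclic.

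\emph{Step 1: approximating $u$.}
Let $F\subset L^\times$ be a finite set containing $\varpi$. Choose a smooth projective model of $K(F)$ on which each $f\in F$ is a morphism to $\mathbb P^1$, and on which the zeros and poles of all these $f$ form a simple normal crossings divisor. Let $\mathcal O$ be the local ring at the center of $u$. It has regular parameters $z_1,\dots,z_c$, with $c\ge1$, such that every $f\in F$ can be written
\begin{equation}\label{eq:mono}
f=\varepsilon_f\,z^{\alpha_f},\qquad\varepsilon_f\in\mathcal O^\times,\quad\alpha_f\in\N^c\cup(-\N^c).
\end{equation}
In types 1--3, take all $z_j$ positive in $L$. If $\Gamma$ is cyclic, then $\varpi$ is a unit times a single parameter, which we number $z_1$.

The completion of $\mathcal O$ is a ring of power series in $z$ over the residue field of $\mathcal O$, which is a subfield of $\lambda$. This gives an embedding
\[
K(F)\longrightarrow M_F=\lambda\lau{z_1}_\Pi\cdots\lau{z_c}_\Pi .
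\]
The field $M_F$ is admissible. It carries a Henselian valuation $w_F$ with residue field $\lambda$ and value group $D^c$, where $D=\Z[1/q:q\in\Pi]$. This group is ordered lexicographically, with $z_1$ least significant.

By \eqref{eq:mono}, the values $w_F(f)$ and $u(f)$ have the same sign for $f\in F$, and the two residues of $f$ agree when these values are zero. In types 1--3, $f$ also has the same sign in $M_F$ as in $L$.

\emph{Step 2: transfer.}
Choose an ultrafilter on the set of all such $F$ which contains $\{F:F\supset F_0\}$ for every $F_0$. Let $(M,w)$ be the ultraproduct of the $(M_F,w_F)$, and $\Gamma'$ its value group. By Step 1, $L$ embeds in $M$ as a valued field, and as an ordered field in types 1--3. On residue fields this is the diagonal embedding of $\lambda$ in an ultrapower, which is elementary.

The group $\Gamma'/\Gamma$ is torsion-free. Indeed, suppose that $u(f)\in q\Gamma'$ for a prime $q$. If $q\in\Pi$, then $u(f)\in q\Gamma$ because $L$ is admissible. If $q\notin\Pi$, then for some $F\ni f$ we have $\alpha_f\in qD^c\cap\Z^c=q\Z^c$, and again $u(f)\in q\Gamma$.

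If $\Gamma$ is cyclic, then $\Pi=\emptyset$, and $w(\varpi)$ is the least positive element of $\Gamma'$ by the choice of $z_1$. Lemma~\ref{lem:group} and Theorem~\ref{thm:ake} now show that $L$ is existentially closed in $M$. Hence $W^+(M)=\emptyset$, and so $W^+(M_F)=\emptyset$ for some $F$.

\emph{Step 3: the divisor.}
Fix this $F$, put $\pi=z_c$, and let $v$ be the $\pi$-adic valuation of $M_F$. On $K(F)$ it is the order of vanishing along $z_c=0$. So it is divisorial on $K(F)$, and also on $K$, since $K(F)/K$ is finite.

As $M_F$ is Henselian for $v$, it contains the Henselization $\kappa\alg\pi$ of $K(F)$. Let $\kappa'$ be the relative algebraic closure of $\kappa$ in $M_F$. It is admissible, and $v$ is trivial on it. For each $\Pi$-number $e$, the field $M_F$ contains $\kappa'(\pi^{1/e})$ and its Henselization. So $\Lambda(\kappa')\subset M_F$, compatibly with the orderings in types 1--3. Therefore $W^+(\Lambda(\kappa'))=\emptyset$. Since $\Lambda(\kappa')$ has transcendence degree $t$, Lemma~\ref{lem:system} concludes the proof.
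\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hasse}]
We work in type 0. The two conditions are clearly necessary. Suppose that the first one holds and that $C(K)=\emptyset$.

Apply Proposition~\ref{prop:local}, and then Proposition~\ref{prop:divisor} to the test $(C,1)$. We obtain a real divisorial valuation $v$ such that $C$ has no point over a Henselian extension of $(K,v)$, hence none over its Henselization. The Henselization is existentially closed in $K_v$ by Theorem~\ref{thm:ake}. So $C(K_v)=\emptyset$ by Lemma~\ref{lem:system}.
\end{proof}

\section{Reduction to the residue field}\label{sec:res}

This section proves Proposition~\ref{prop:residue}. We first bound the ramification and the pole order of a solution, uniformly in $\kappa'$. We then truncate.

\subsection{Bounds on ramification and poles}

\begin{lemma}\label{lem:arc}
Given a system $W$ over $\kappa\alg\pi$, one can compute a $\Pi$-number $e_0$ and $\nu\in\N$ with the following property. Put $s=\pi^{1/e_0}$, and let $\kappa'\supset\kappa$ be admissible. If $W^+(\Lambda(\kappa'))\ne\emptyset$, then $W^+(\kappa'\lau s)$ has a point whose coordinates lie in $s^{-\nu}\kappa'[[s]]$.
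\end{lemma}

\begin{proof}
The system is defined over a finite extension of $\kappa(\pi)$ inside $\kappa\alg\pi$. This is the function field of a smooth curve $B$ over $\kappa$, with a rational point $o$ whose completed local ring is $\kappa[[\pi]]$.

By resolution of singularities and induction on the dimension, we can cover $W$ by finitely many locally closed pieces $W'$ of the following kind. There is a smooth $\kappa$-variety $Y$, projective over $B$, with a simple normal crossings divisor $\Delta$ containing the fiber $Y_o$, such that $W'$ is the generic fiber of $Y\setminus\Delta$. It suffices to treat one piece. Let $\mu\in\N$ bound the pole orders of the coordinates along the components of $\Delta$.

Consider a point of $W^+(\kappa'\lau{\pi^{1/e}})$ lying in $W'$, with $e$ a $\Pi$-number. By properness, it extends to an arc in $Y$ centered at a point $p\in Y_o(\kappa')$. Write the completed local ring of $Y_{\kappa'}$ at $p$ as $\kappa'[[z_1,\dots,z_d]]$, with $\Delta$ given by $z_1\cdots z_l=0$. After absorbing a unit with constant term $1$ into $z_1$, we have
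\[
\pi=c\,z_1^{m_1}\cdots z_r^{m_r},\qquad c\in\kappa'^\times,\quad 1\le r\le l,
\]
where the $m_j$ are the multiplicities of the components of $Y_o$ through $p$. Each invertible function of the system is a unit times a Laurent monomial in $z_1,\dots,z_l$. Each coordinate lies in $(z_1\cdots z_l)^{-\mu}\kappa'[[z]]$.

Along the arc, $z_j=c_j\pi^{a_j/e}+\cdots$ with $c_j\neq0$ and $a_j\geq1$, for $j\le l$. Comparing leading terms gives $\sum_{j\le r}m_ja_j=e$ and $c\prod_{j\le r}c_j^{m_j}=1$. Let $e'$ be the least $\Pi$-number of the form $\sum_{j\le r}m_ja'_j$ with positive integers $a'_j$. Put $a'_j=1$ for $r<j\le l$, and define a new arc by
\[
z_j\mapsto c_j\pi^{a'_j/e'}\quad(j\le l),\qquad z_j\mapsto0\quad(j>l).
\]
It sends $\pi$ to $\pi$, so it restricts to the identity on $\kappa[[\pi]]$. It is not contained in $\Delta$. It therefore defines a point of $W'(\kappa'\lau{\pi^{1/e'}})$.

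The invertible functions keep their leading coefficients, hence their signs. Since $a'_j\le e'$, the coordinates have order at least $-\mu d$ in $\pi$.

Finally, only finitely many tuples $(m_1,\dots,m_r)$ can occur. For each, $e'$ can be computed when it exists. It exists exactly when the tuple is $(1)$ if $\Pi=\emptyset$, and exactly when its gcd is a $\Pi$-number if $\Pi\neq\emptyset$. Let $e_0$ be the least common multiple of these $e'$ over all pieces, and let $\nu$ be $e_0$ times the largest value of $\mu d$.
\end{proof}

\subsection{Truncation}

\begin{proof}[Proof of Proposition~\ref{prop:residue}]
Multiply each form $h$ in $\Sigma$ by a power of $\pi$, so that the least order of its coefficients is $0$. Let $W$ be given by Lemma~\ref{lem:system}, and $s,\nu$ by Lemma~\ref{lem:arc}.

\emph{Construction of $\Sigma_N$.}
Fix $(C,h)\in\Sigma$ and $N\ge\nu$. For a tuple $\xi=(\xi_{-\nu},\dots,\xi_N)$ of vectors of length $n$, put
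\[
x_\xi=\sum_{j=-\nu}^N\xi_js^j .
\]
For a real closed field $R\supset\kappa$, let $(D_N)_R$ be the set of tuples $\xi$ over $R$ such that
\begin{equation}\label{eq:near}
\exists x\in C,\qquad\|x-x_\xi\|\le|s|^N
\end{equation}
holds in the real closure of $R\alg s$ with $s>0$. In type 0, we also require \eqref{eq:near} in the real closure with $s<0$. The set $(D_N)_R$ is convex, because $\xi\mapsto x_\xi$ is linear and the sum of a convex set and a ball is convex.

A formula for $D_N$ over $\kappa$ can be computed. Each parameter of $C$ is the only root of its minimal polynomial within a computable power of $|s|$ of a suitable truncation. So \eqref{eq:near} is a formula in $(\xi,s)$ over $\kappa$. Such a formula holds for an infinitesimal $s$ if and only if it holds for all small enough $s\in R$ of the same sign. Thus $D_N$ is a convex set over $\kappa$. By the triangle inequality, truncation maps $D_{N'}$ into $D_N$ for $N'>N$.

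For $|j|\le\nu$, let $h_j(\xi)$ be the coefficient of $s^j$ in $h(x_\xi)$. It is an affine form over $\kappa$ in $\xi_{-\nu},\dots,\xi_\nu$, and $h_0\ne0$. Let $\Sigma_N$ consist of the tests $(D_N,h_j)$ with $h_j\neq0$, for all $(C,h)\in\Sigma$.

\emph{From exact to truncated solutions.}
Suppose that $\Sigma$ is solvable over $\Lambda(\kappa')$. By Lemmas~\ref{lem:system} and~\ref{lem:arc}, some test $(C,h)$ has a witness $x$ over $\kappa'\lau s$ such that $x$ and $1/h(x)$ have order at least $-\nu$. Let $\xi$ be its truncation at degree $N$. Then $h_j(\xi)\neq0$ for some $|j|\le\nu$.

The difference $x-x_\xi$ has order greater than $N$. So \eqref{eq:near} holds in every real closure of $\kappa'\lau s$. Its truth depends only on the induced ordering of $\kappa'\alg s$, that is, on the ordering of $\kappa'$ and the sign of $s$. In type 0 all such pairs occur. Hence $\xi\in D_N(\kappa')$.

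\emph{From truncated to exact solutions.}
Suppose that every $\Sigma_N$ is solvable over $\kappa'$. One test $(C,h)$ and one index $j$ serve for infinitely many $N$, hence for all $N$ by truncation. Choose $\xi^{(N)}\in D_N(\kappa')$ with $h_j(\xi^{(N)})\neq0$.

Let $\kappa^*$ be a non-principal ultrapower of $\kappa'$, indexed by $N$. Define $x\in s^{-\nu}\kappa^*[[s]]^n$ by taking as its coefficient of $s^l$ the class of the sequence $(\xi^{(N)}_l)_N$. Then $h(x)\neq0$. By Lemma~\ref{lem:system} and {\L}o\'s's theorem, the truncation of $x$ at each degree $N$ lies in $D_N(\kappa^*)$.

Let $R'$ be a real closure of $\kappa^*\lau s$. By \eqref{eq:near}, the point $x$ is within $2|s|^N$ of $C_{R'}$ for every $N$. Every positive element of $R'$ exceeds some power of $|s|$, and $C_{R'}$ is closed. Hence $x\in C_{R'}$.

So $x$ is a witness over $\kappa^*\lau s$, and $W^+(\kappa^*\lau s)\neq\emptyset$. By Theorem~\ref{thm:ake}, the field $\kappa'\alg s$ is existentially closed in $\kappa^*\lau s$. Thus $\Sigma$ is solvable over $\kappa'\alg s$, and therefore over $\Lambda(\kappa')$.
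\end{proof}

\section{Examples and applications}\label{sec:app}

\paragraph{Examples}
For $0<a\le b$, the condition $\sqrt a\le x\le\sqrt b$ is the LMI
\[
\begin{pmatrix}x&a\\a&ax\end{pmatrix}\succeq0,\qquad\begin{pmatrix}b&x\\x&1\end{pmatrix}\succeq0 .
\]
\begin{itemize}
\item Let $a=y^2$, $b=4y^2$ and $S=\R$. The list $(y,-y)$ is a solution of type 1. A rational solution would have order $1$ at $y=0$ and would change sign there, so there is none.
\item Let $a=y$, $b=4y$ and $S=(0,\infty)$. Then $\sqrt y$ is a solution of type 2. There is none of type 1, since it would have order $1/2$ at $y=0$.
\item Let $a=1+y_1^2$, $b=a+y_2^2$ and $S=\R^2$. There is no solution of type 1. Here the obstruction lies in the residue field $k(y_1)$ of the divisor $y_2=0$, in which $a$ is not a square.
\item Let $a=1+y^2$, $b=a+\varepsilon$ and $S=[0,1]$, with $\varepsilon>0$ rational. A polynomial solution exists by Weierstrass approximation. If rational solutions $p/q$ of bounded degree existed as $\varepsilon\to0$, a limit of normalized pairs $(p,q)$ would satisfy $p^2=(1+y^2)q^2$, which is impossible. So the degree is not bounded in terms of the format of the input.
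\item Let $a=b=1+y^4$, with $k$ the field of real algebraic numbers. There is a solution in every real closure and every real divisorial completion of $k(y)$, but none in $k(y)$. So Theorem~\ref{thm:hasse} fails for closed sets.
\end{itemize}

\paragraph{Sum-of-squares problem}
Let $f\in\Q[y][X_1,\dots,X_r]$. Its Gram matrices form a parametric linear matrix. A symmetric matrix over $\Q(y)$ which is positive semi-definite for every ordering is congruent to a diagonal matrix whose entries are sums of squares. Hence $f$ is a sum of squares in $\Q(y)[X]$ if and only if its Gram LMI has a solution of type 0 with $S=\R^t$. By Theorem~\ref{thm:main}, this is decidable. The case $t=0$ is due to \cite{SZ}.

Similarly, quadratic forms $q_1,\dots,q_r$ over a real finitely generated field are simultaneously weakly isotropic if and only if the conditions $X\succeq0$, $\operatorname{tr}X=1$, $\langle q_j,X\rangle=0$ have a solution over that field. This is decidable by Theorem~\ref{thm:valid}.

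\paragraph{Algorithm analyses}
Consider a performance estimation problem \cite{THG,RTBG} with a fixed number of iterations, whose parameters $y$ are the step sizes and the constants of the problem class. A bound $\rho$ together with the multipliers proving it is a feasible point of a parametric LMI. For each $y$, the feasible points with the smallest $\rho$ form a convex set, which depends semi-algebraically on $y$.

Theorem~\ref{thm:main} therefore decides whether the optimal bound and a proof of it can be written with rational functions, with square roots, or with radicals. When they can, it produces them. When they cannot, it produces a finite certificate of this fact.

\end{document}
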